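# Newton Steps for Optimal Control without Riccati Matrices or Checkpoints: Any Prescribed Accuracy in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

We study the cost of the Newton direction for an $N$-step optimal control problem with $p$ controls and $q$ states per step. Christianson's implementation of Pantoja's algorithm takes $O(p+q)$ evaluations of the target function and $O((p+q)^3)$ further operations per step. Its checkpointed form keeps about $\sqrt N$ matrices of order $q$.

We show that the cubic term and all the checkpoints can be removed together, if arithmetic is exact and an arbitrarily small error is allowed. For any $\delta>0$, a randomized algorithm either solves the Newton equations with Hessian and gradient perturbed by at most $\delta$, or proves that the Hessian is within $\delta$ of a singular matrix. Its answer is always correct. Its expected cost is $O(p+q)$ evaluations and $O((p+q)^2)$ operations per step, whatever the value of $\delta$ and the conditioning of the problem. Its working storage is $O(p+q)$ numbers and the trace of one time step. No sparsity, convexity or invertibility is assumed.

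At additional cost, the same construction gives a guaranteed enclosure of the least eigenvalue of the Hessian and, when certain stage matrices are nonsingular, the exact Newton direction.

These bounds count real operations and real numbers. The algorithm is unstable at fixed precision, and we claim no improvement in bit complexity.

**1. Introduction.** A fixed initial state $x_0\in R^q$ and controls $u_0,\dots,u_{N-1}\in R^p$ determine a target value $z$ through smooth maps

$$x_{i+1}=f_i(x_i,u_i)\quad(0\le i<N),\qquad z=F(x_N).$$

Running costs can be carried in an extra state component. Let $g$ and $H$ be the gradient and Hessian of $z$ with respect to all $Np$ controls. We seek the Newton direction $t^*=-H^{-1}g$. Throughout, $d=p+q$, and $W\ge d$ bounds the cost of one time step.

Pantoja [13] obtained $t^*$ from a Riccati recurrence. Christianson [4, Propositions 4.2 and 5.2] implemented this by Automatic Differentiation (AD), at the cost of $6(d+1)$ evaluations of $z$ and fewer than $(d+1)^3$ further operations per step. At about twice this cost, his working storage is $O(dW+dq\sqrt N)$. He suggested that, for $p\le q$, the matrix work should be reducible to $O(d)$ further evaluations.

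Related elimination methods appear in [18][14]. Grouping time steps saves work when $p$ is much smaller than $q$ [1]. Fast matrix multiplication reduces the cubic term to $d^{\omega+o(1)}$ (see [17]), where now $\omega\le9/4$ [11]. Nested checkpointing [7][19] and minimal storage band elimination [6] save space in exchange for a time factor which grows with $N$. All these elimination methods hold dense matrices. Conjugate gradients avoids them [20], but may need $Np$ products with $H$.

Our main result, Proposition 4.3, attains the order of cost that Christianson suggested, for all $p$ and $q$ and any prescribed accuracy, with $O(W)$ working storage. The table gives orders of cost in exact arithmetic when $p$ and $W$ are both of order $q$.

| Method | Operations | Working stores | Direction |
|---|---|---|---|
| Pantoja with checkpoints [4] | $Nq^3$ | $q^2\sqrt N$ | exact |
| Elimination with fast multiplication | $Nq^{9/4+o(1)}$ | at least $q^2$ | exact |
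| Conjugate gradients, worst case | $N^2q^2$ | $Nq$ | exact |
| Proposition 4.3 | $Nq^2$ (expected) | $q$ | any prescribed accuracy |

When differentiation already dominates the cost of elimination, the gain is in storage alone.

The idea is to add to the equations of each step a small multiple of the unknowns of the *next* step. The equations then become explicit forward recurrences, and only $O(d)$ starting values remain to be found.

The ingredients have a history. Solving for starting values is the classical shooting or marching method [2]. Band matrices whose outermost diagonal is nonzero, or is made so by a perturbation, are reduced to triangular form in work on parallel algorithms [5][12]. Momentum terms have been used to make recurrences reversible and so to avoid storing trajectories [9][15]. Algorithms whose error is controlled by a free parameter, at a fixed operation count, go back to [3]. Our small systems are solved by Wiedemann's method [21]. What we add is a perturbation of the adjoint and Newton equations which needs no stage matrix to be formed or inverted, a computable error bound for it, and the resulting time and space bounds.

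Section 2 fixes the cost model. Section 3 gives the recurrences and bounds their error. Section 4 proves the main result, and Section 5 treats positive definiteness. Section 6 discusses the limitations.

**2. Automatic Differentiation.** Arithmetic operations and comparisons on real numbers are exact and have unit cost. No rounding or integer-part operation is used. Each $f_i$, and $F$, is given by code made of smooth unary and binary elementary operations, whose values and first and second partial derivatives are available at constant cost.

Let $W_i$ be $d$ plus the number of operations in $f_i$, and define $W_N$ likewise for $F$. Put

$$W=\max_iW_i,\qquad T=\sum_{i=0}^NW_i .$$

Thus $O(dT)$ operations amount to $O(d)$ evaluations of $z$ and $O(d^2)$ operations per step. Working storage excludes the code, the read-only controls, and the output, which is written once and never read. A *pass* visits the time steps once, in increasing order.

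**Notation.** Norms are Euclidean or spectral, and $(v;w)$ denotes a stacked column. At the point $(x_i,u_i)$ we write

$$A_i=f'_{x,i},\qquad B_i=f'_{u,i},\qquad J_i=[A_i\ \ B_i],\qquad L_i(y)=\sum_{j=1}^q y^{(j)}\,[f_i^{(j)}]''\in R^{d\times d},$$

where $y\in R^q$ and superscripts denote components. The gradient $F'$ (a column) and Hessian $F''$ are taken at $x_N$.

We use the standard combination of forward and reverse accumulation [4, §2]. Given $x_i,u_i$, a direction $v\in R^d$ and vectors $y,m\in R^q$, it computes

$$x_{i+1},\qquad J_iv,\qquad J_i^Ty,\qquad L_i(y)v+J_i^Tm \tag{1}$$

in $O(W_i)$ operations and stores. Similarly it computes $F'$ and a product with $F''$ in $O(W_N)$ operations and stores.

**Lemma 2.1.** One pass, with $O(T)$ operations and $O(W)$ stores, yields a number $a\ge1$ such that

$$\|J_i\|,\ \|F'\|,\ \|F''\|\le a,\qquad \|L_i(y)\|\le a\|y\|\quad\text{for all } i,y.$$

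Proof: Within one step, attach numbers $\alpha_v,\beta_v$ to each program variable $v$. They are $1,0$ for an argument of the step and $0,0$ for a constant. For an operation $v=\phi(w_1,w_2)$, with partial derivatives $\phi_j,\phi_{jk}$, set

$$\alpha_v=\sum_j|\phi_j|\alpha_{w_j},\qquad \beta_v=\sum_j|\phi_j|\beta_{w_j}+\sum_{j,k}|\phi_{jk}|\alpha_{w_j}\alpha_{w_k}.$$

By the chain rule and induction, $\alpha_v$ and $\beta_v$ bound the norms of the gradient and Hessian of $v$ with respect to the arguments of the step. Sum $\alpha_v+\beta_v$ over the outputs of the step, and do the same for $F$. Take $a$ to be the largest of these sums and $1$.

QED

From now on $K=(a+1)^{N+1}$, so that $K\ge4$ and $K\ge a+1$.

**3. A Marching Algorithm.** We first put the Newton equations in block form. Vectors $s,y,m$ have blocks in $R^q$ indexed by $0,\dots,N$, and $t$ has blocks in $R^p$ indexed by $0,\dots,N-1$. Define $E$, $B$ and $c$ by

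$$(Es)_0=s_0,\qquad (Es)_{i+1}=s_{i+1}-A_is_i,$$
$$(Bt)_0=0,\qquad (Bt)_{i+1}=B_it_i,\qquad c=(0;\dots;0;F').$$

Let $L(y)$ act on $(s;t)$ by applying $L_i(y_{i+1})$ to $(s_i;t_i)$ for $i<N$, and $F''$ to $s_N$. The adjoint states are $\bar x=E^{-T}c$, and the derivative of $(x;u)$ with respect to $u$ is $P=(E^{-1}B;I)$. We have

$$g=B^T\bar x,\qquad H=P^TL(\bar x)P. \tag{2}$$

Indeed, along every trajectory $z$ equals $F(x_N)+\sum_i\bar x_{i+1}^T(f_i(x_i,u_i)-x_{i+1})$, where $\bar x$ is held fixed. At the current point, the partial derivatives of this expression with respect to $x_1,\dots,x_N$ vanish, and its Hessian is $L(\bar x)$. The chain rule gives (2).

The next algorithm has a parameter $0<\varepsilon\le1$ and a shift $\sigma$. The shift will be zero except in Section 5.

**Algorithm 3.1 (One marching pass)**

The inputs are $\xi=(y_0;y_1)\in R^{2q}$ and $\eta=(m_0;m_1;t_0)\in R^{2q+p}$.

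*Step 1.* Set $s_0=0$.

*Step 2.* For $i=0,\dots,N-1$, use (1) to compute $x_{i+1}$ and

$$s_{i+1}=A_is_i+B_it_i,$$
$$e_i=A_i^Ty_{i+1}-y_i,$$
$$r_i=L_i(y_{i+1})(s_i;t_i)+J_i^Tm_{i+1}+(-m_i;\ B_i^Ty_{i+1}+\sigma t_i).$$

If $i\le N-2$, continue with

$$y_{i+2}=e_i/\varepsilon,\qquad (m_{i+2};t_{i+1})=r_i/\varepsilon. \tag{3}$$

*Step 3.* Return

$$\Phi=(e_{N-1};\ F'-y_N)\in R^{2q},\qquad \Psi=(r_{N-1};\ F''s_N-m_N)\in R^{2q+p}.$$

STOP

On entry to time step $i$ only $x_i,y_i,y_{i+1},s_i,m_i,m_{i+1},t_i$ are needed. A pass therefore takes $O(T)$ operations and $O(W)$ stores. The residual $\Phi$ is an affine function of $\xi$ alone. For fixed $\xi$, the residual $\Psi$ is an affine function of $\eta$.

**Proposition 3.2.** The map $\Phi$ has a unique zero $\xi^*$. Fix $\xi=\xi^*$, and let $M(\sigma)$ be the linear part of $\eta\mapsto\Psi$. There are a matrix $\tilde H$, not necessarily symmetric, and a vector $\tilde g$, both independent of $\sigma$, with the following properties.

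(i) If $\Psi=0$, the $t_i$ generated by the pass satisfy $(\tilde H+\sigma I)t=-\tilde g$.

(ii) $\det(\tilde H+\sigma I)=\pm\,\varepsilon^{(N-1)d}\det M(\sigma)$, with a sign independent of $\sigma$.

(iii) $\|\tilde H-H\|\le\varepsilon K^9$ and $\|\tilde g-g\|\le\varepsilon K^9$.

Proof: Define shifts by $(Zy)_i=y_{i+2}$ and $(Yt)_i=t_{i+1}$ for $i\le N-2$, the remaining blocks being zero. Put $G=E^T+\varepsilon Z$. This matrix is unit upper triangular.

The first recurrence in (3), together with $\Phi=0$, says exactly that $Gy=c$. So $\Phi$ has a unique zero, namely the first two blocks of $G^{-1}c$. From here on $y=G^{-1}c$, and we set $\tilde g=B^Ty$.

(i) The recurrences for $s,m,t$, together with $\Psi=0$, are exactly the square linear system

$$\begin{aligned}
Es-Bt&=0,\\
[L(y)(s;t)]_x-Gm&=0,\\
[L(y)(s;t)]_u+B^Tm+\sigma t-\varepsilon Yt&=-\tilde g,
\end{aligned}\tag{4}$$

where the subscripts select the state and control blocks. The first two lines determine $s$ and $m$ from $t$. Substituting in the third gives $(\tilde H+\sigma I)t=-\tilde g$, where

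$$\tilde H=\tilde P^TL(y)P-\varepsilon Y,\qquad \tilde P=(G^{-T}B;I).$$

(ii) We evaluate the determinant of (4) in two ways. The elimination just performed has a block triangular pivot matrix with diagonal blocks $E$ and $-G$. Hence the determinant is $\pm\det(\tilde H+\sigma I)$.

Alternatively, eliminate all unknowns except $\eta$, in the order in which the pass computes them. The pivot matrix is again block triangular. It has a diagonal block $I_q$ for each $s_i$, and a block $-\varepsilon I_d$ for each of the $N-1$ vectors $(m_{i+2};t_{i+1})$. The remaining equations are $\Psi=0$, so the Schur complement is $M(\sigma)$. Equating the two values proves (ii).

(iii) The matrices $I-E$ and $I-G$ are strictly block triangular, with $N+1$ block rows and norm at most $a+1$. Their finite geometric series give $\|E^{-1}\|,\|G^{-1}\|\le K$. Since $\|Z\|\le1$, it follows that $\|G^{-1}-E^{-T}\|\le\varepsilon K^2$. Using $\|B\|,\|c\|\le a\le K-1$, we obtain in turn

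$$\|y\|\le K^2,\qquad \|y-\bar x\|\le\varepsilon K^3,\qquad \|\tilde g-g\|\le\varepsilon K^4,$$
$$\|P\|\le K^2,\qquad \|\tilde P-P\|\le\varepsilon K^3,$$
$$\|L(y)\|\le K^3,\qquad \|L(y)-L(\bar x)\|\le\varepsilon K^4.$$

By (2),

$$\tilde H-H=(\tilde P-P)^TL(y)P+P^T\big(L(y)-L(\bar x)\big)P-\varepsilon Y.$$

The norm of this is at most $2\varepsilon K^8+\varepsilon\le\varepsilon K^9$.

QED

Note that the perturbed adjoints $y_i$ are regenerated from $\xi^*$ in increasing order of time. Reverse accumulation is used only inside a single step, and this is why no checkpoints are needed.

**4. Implementation without Matrices.** It remains to find the zeros of two affine maps in $O(d)$ variables. We use the following result of Wiedemann [21], and include a proof of the form we need.

**Lemma 4.1.** Let $M\in R^{r\times r}$ be available through products $v\mapsto Mv$, and let $b\in R^r$. A randomized algorithm either returns a solution of $Mw=b$ or correctly reports that $M$ is singular. It uses $O(r)$ stores and, in expectation, at most $6r$ products and $O(r^2)$ other operations.

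Proof: We may assume $b\ne0$. Let $\mu$ be the monic polynomial of least degree $e\le r$ with $\mu(M)b=0$.

Choose $v$ uniformly from $\{1,\dots,2r\}^r$ and compute the numbers $v^TM^jb$ for $0\le j<2r$. From $2r$ terms of a linearly recurrent sequence of order at most $r$, the Berlekamp–Massey algorithm [10] finds its minimal polynomial $\nu$ in $O(r^2)$ operations and $O(r)$ stores. Here $\nu$ divides $\mu$, and $\nu=\mu$ whenever

$$\det\,[\,v^TM^{j+k}b\,]_{0\le j,k<e}\ne0 .$$

This determinant is a polynomial in $v$ of degree at most $r$. It is not identically zero: since $b,\dots,M^{e-1}b$ are independent, some $v$ has $v^TM^jb=0$ for $j<e-1$ and $v^TM^{e-1}b=1$, and then the determinant is $\pm1$. A nonzero polynomial of degree at most $r$ vanishes on at most half of our grid [16]. Hence $\nu=\mu$ with probability at least $1/2$.

Write $\nu(\lambda)=\nu(0)+\lambda\psi(\lambda)$. Compute $w_0=\psi(M)b$ by Horner's rule, and test whether $Mw_0+\nu(0)b=0$. The test succeeds precisely when $\nu=\mu$. If it fails, start again.

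If it succeeds and $\nu(0)\ne0$, return $-w_0/\nu(0)$. If it succeeds and $\nu(0)=0$, then $Mw_0=0$, while $w_0\neq0$ by the minimality of $\mu$, so $M$ is singular. Each trial uses at most $3r$ products, and the expected number of trials is at most two.

QED

**Algorithm 4.2 (Newton direction by marching)**

The inputs are the controls and a tolerance $0<\delta\le1$. Take $\sigma=0$.

*Step 1.* Find $a$ by Lemma 2.1, and set $\varepsilon=\delta/K^9$.

*Step 2.* Compute $\Phi(0)$, and solve $\Phi(\xi)=0$ by Lemma 4.1. The product of the linear part with $v$ is $\Phi(v)-\Phi(0)$, which takes one pass. Keep the solution $\xi^*$.

*Step 3.* With $\xi=\xi^*$, solve $\Psi(\eta)=0$ in the same way. If $M(0)$ is reported singular, report that $H$ has an eigenvalue in $[-\delta,\delta]$, and halt.

*Step 4.* Make a last pass from $\xi^*$ and the solution $\eta^*$, writing out each $t_i$ as it appears.

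STOP

**Proposition 4.3 (Main result).** In the exact arithmetic model of Section 2, for every problem and every $0<\delta\le1$, Algorithm 4.2 either correctly reports that $H$ has an eigenvalue in $[-\delta,\delta]$, or returns $t$ with

$$(H+\Delta H)\,t=-(g+\Delta g),\qquad \|\Delta H\|\le\delta,\quad\|\Delta g\|\le\delta .$$

It uses $O((p+q)T)$ operations in expectation and $O(W)$ working stores. The implied constants do not depend on $N$, $p$, $q$, $\delta$ or the problem.

If the least singular value $\rho$ of $H$ exceeds $\delta$, then a direction is always returned, and

$$\|t-t^*\|\le\frac{\delta\,(1+\|t^*\|)}{\rho-\delta}. \tag{5}$$

A deterministic variant gives the same guarantees on the output with four passes, $O(dT+d^3)$ operations in total, and $O(W+d^2)$ stores.

Proof: Since $\Phi$ has a unique zero, its linear part is nonsingular, and Step 2 finds $\xi^*$. By Proposition 3.2(iii), $\Delta H=\tilde H-H$ and $\Delta g=\tilde g-g$ have norm at most $\delta$.

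If Step 3 finds a zero of $\Psi$, then part (i) gives $\tilde Ht=-\tilde g$. Otherwise $M(0)$ is singular, and so is $\tilde H$ by part (ii). The symmetric matrix $H$ then has an eigenvalue of modulus at most $\delta$.

If $\rho>\delta$, the least singular value of $\tilde H$ is at least $\rho-\delta$. The identity $\tilde H(t-t^*)=-\Delta g-\Delta H\,t^*$ now gives (5).

By Lemma 4.1, the expected number of passes is at most $12q+6(2q+p)+4$. Each costs $O(T)$. Forming $\varepsilon$ takes $O(N)$ operations, and the remaining work in Lemma 4.1 is $O(d^2)$ in expectation. Both are $O(dT)$, because $T\ge Nd$. Only $O(d)$ numbers are kept between passes, and a pass needs $O(W)$ more.

For the deterministic variant, evaluate $\Phi$ at zero and at all the unit vectors during one pass, treating the $O(d)$ cases in turn at each time step. This takes $O(dT)$ operations and $O(W+d^2)$ stores, and gives the affine map explicitly. Solve by Gaussian elimination, and then treat $\Psi$ likewise.

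QED

The term $d^3$ in the deterministic variant is paid once, not at each time step. Neither variant needs the pivot matrices of Pantoja's recurrence to be nonsingular.

In Step 4 we may overwrite $u_i$ by $u_i+t_i$ as soon as time step $i$ is finished. A complete iteration then needs $pN+O(W)$ stores in all. The tolerance does not spoil the rate of convergence.

**Corollary 4.4.** Let $u^*$ be a stationary point of $z$ with nonsingular Hessian. Iterate $u^{k+1}=u^k+t$, using Algorithm 4.2 with tolerance $\delta_k=\gamma^{2^{k+1}}$. If $\gamma>0$ and $\|u^0-u^*\|$ are small enough, then $u^k\to u^*$ R-quadratically. Each iteration has expected cost $O(dT)$.

Proof: By (5) and the usual local estimate for Newton's method, there is $C\ge1$ such that

$$\|u^{k+1}-u^*\|\le C\big(\|u^k-u^*\|^2+\delta_k\big)$$

whenever $\|u^k-u^*\|$ and $\delta_k$ are small. Put $b_k=\max(\|u^k-u^*\|,\gamma^{2^k})$. Then $b_{k+1}\le2Cb_k^2$. For small $b_0$, induction gives $2Cb_k\le(2Cb_0)^{2^k}$.

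QED

When the unperturbed equations can themselves be marched, we can put $\varepsilon=0$. This is classical shooting, and Lemma 4.1 lets us carry it out in the same small storage.

**Proposition 4.5.** Suppose that $H$, every $A_i$, and every matrix

$$\begin{bmatrix}A_i^T&[L_i(\bar x_{i+1})]_{xu}\\ B_i^T&[L_i(\bar x_{i+1})]_{uu}\end{bmatrix}$$

are nonsingular. Then $t^*$ can be computed exactly, with $O(qdT)$ expected operations and $O(W)$ working stores.

Proof: With $\varepsilon=\sigma=0$ we have $y=\bar x$, and (4) has a unique solution, whose $t$ part is $t^*$.

Compute $\bar x_0=\partial z/\partial x_0$ by $q$ passes of forward accumulation. Given $m_0$, make a pass from $s_0=0$ in which $\bar x_{i+1}$ is found from $A_i^T\bar x_{i+1}=\bar x_i$, and then $(m_{i+1};t_i)$ from $r_i=0$. Both systems are nonsingular by hypothesis. By (1) and Lemma 4.1, they are solved in $O(dW_i)$ expected operations and $O(W)$ stores. The pass therefore has expected cost $O(dT)$.

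The zeros of the affine map $m_0\mapsto F''s_N-m_N$ on $R^q$ correspond bijectively to the solutions of (4). Its linear part is therefore nonsingular, and Lemma 4.1 finds its zero in $O(q)$ expected passes. One more pass writes out $t^*$.

QED

If $W=O(d)$, this exact method takes $O(qd^2)$ expected operations per step, which is within the order of cost in [4], and uses only $O(d)$ working stores.

**5. Testing the Hessian.** Pantoja's pivots reveal whether $H$ is positive definite [4, Proposition 3.2]. We do not compute those pivots, but the determinant identity in Proposition 3.2(ii) supplies a substitute.

**Proposition 5.1.** Suppose that $h\ge\|H\|$ and $0<\theta\le h$ are given. Let $k$ be the least integer with $(3/2)^k\ge4Np$. In exact arithmetic, an interval of length at most $\theta$ containing the least eigenvalue $\lambda$ of $H$ can be found deterministically with

$$O\big((k\,dT+k^2d^3)\log(2h/\theta)\big)$$

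operations and $O(W+kd^2)$ working stores.

Proof: Write $n=Np$. We maintain numbers $l$ and $w>0$ with $\lambda\in[l,l+3w]$, starting from $l=-h$ and $w=2h/3$.

Put $\sigma=w-l$ and $X=H+\sigma I$. The least eigenvalue $\lambda+\sigma$ of $X$ lies in $[w,4w]$. Let $\tau=\operatorname{tr}\,(2wX^{-1})^k$. Then

$$\lambda\le l+w\ \Rightarrow\ \tau\ge1,\qquad \lambda\ge l+2w\ \Rightarrow\ \tau\le n(2/3)^k\le\tfrac14. \tag{6}$$

Take $\delta=\min(1,\ w/(nk4^{k+1}))$ and $\varepsilon=\delta/K^9$. Put $\tilde X=\tilde H+\sigma I$ and $\tilde\tau=\operatorname{tr}\,(2w\tilde X^{-1})^k$. Since $\delta\le w/2$, the matrices $2wX^{-1}$ and $2w\tilde X^{-1}$ have norm at most $4$ and differ by at most $4\delta/w$. Telescoping the difference of their $k$-th powers gives

$$|\tilde\tau-\tau|\le nk4^k\delta/w\le\tfrac14 .$$

If $\tilde\tau>1/2$, then (6) shows that $\lambda\in[l,l+2w]$. Otherwise it shows that $\lambda\in[l+w,l+3w]$. Either way the interval shrinks by a factor $2/3$, so $O(\log(2h/\theta))$ rounds suffice.

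It remains to compute $\tilde\tau$. The matrix $M(\sigma)$ is nonsingular because $\tilde X$ is. Taking logarithmic derivatives in Proposition 3.2(ii) gives the power series identity

$$\operatorname{tr}\big(M(\sigma+\zeta)^{-1}M'(\sigma+\zeta)\big)=\operatorname{tr}\,(\tilde X+\zeta I)^{-1}=\sum_{j\ge0}(-\zeta)^j\operatorname{tr}\tilde X^{-j-1}.$$

The coefficient of $\zeta^{k-1}$ determines $\tilde\tau$, so we need only $M(\sigma+\zeta)$ modulo $\zeta^{k+1}$.

Find $\xi^*$ by the deterministic variant of Proposition 4.3. Then run Algorithm 3.1 with shift $\sigma+\zeta$, from $\eta=0$ and from each unit vector, holding $s_i,m_i,t_i$ as polynomials modulo $\zeta^{k+1}$. The only coefficient of the recurrences that involves $\zeta$ is the shift. Each of these $O(d)$ passes therefore costs $O(kT)$.

Inverting the matrix series term by term and forming the trace takes $O(k^2d^3)$ operations. All of this fits in $O(W+kd^2)$ stores.

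QED

In particular, if $\lambda>\theta$ then the computed interval lies to the right of zero, and positive definiteness is certified. The test has logarithmic factors which the test in [4] does not, but it has no cubic cost per time step.

**6. Conclusions.** In exact arithmetic, a Newton direction of any prescribed accuracy costs the same order of work as accumulating the stage derivatives in [4], and needs the working storage of a single time step. Only products with stage derivatives are required, and AD supplies these from the code for $z$.

Two limitations should be kept in view. First, for general problems the direction is approximate, although the error can be made as small as we please at no extra cost. We obtain the exact direction only under the hypotheses of Proposition 4.5, and at a higher cost.

Second, the recurrences (3) can magnify a rounding error by a factor of order $\varepsilon^{-(N-1)}$. A finite precision implementation must therefore be expected to need a word length which grows with $N$, and Pantoja's algorithm remains the appropriate choice at machine precision. For general sparse systems, the exact arithmetic bound of conjugate gradients has recently been matched in bit operations, up to logarithmic factors [8]. We leave open whether the same can be done for Proposition 4.3.
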